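# Forward–backward Nash equilibrium seeking converges for all local costs only in weighted monotone and weighted potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the games on which the stochastic forward–backward algorithm converges regardless of the agents' local costs. A smooth game with a strongly connected interaction graph is played on several markets at once. Each agent has an arbitrary strongly convex local cost, which couples its markets, and its own step size factor. We prove that convergence holds in all these problems if and only if the game is weighted monotone or weighted potential. For every other game with $N$ agents, there are local costs on at most $6N$ markets that trap the iterates near a limit cycle. We also show that restricted monotonicity, up to weights, is necessary and sufficient for convergence to a prescribed equilibrium. As an application, we find the exact demand curvature at which convergence is lost in multi-market Cournot games.

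## I. Introduction

In 1965, Rosen proved that gradient play reaches the Nash equilibrium when a positive reweighting of the pseudogradient is strictly monotone [2]. A second reason for convergence is the existence of a weighted potential [3]. Much of the theory of stochastic Nash equilibrium problems (SNEPs) rests on these two structures.

The basic method for SNEPs is the stochastic forward–backward (SFB) algorithm. Franci and Grammatico [1] show that it converges when strong monotonicity, strict monotonicity or cocoercivity holds only with respect to the solution. Related results are in [4], [5], recent rates for cocoercive games are in [6], and the potential case belongs to nonconvex stochastic optimization [7], [8]. A practical strength of monotonicity and of potentials is that they concern the pseudogradient alone, so the agents' private costs and constraints need not be known.

It is observed in [1] that weaker assumptions may lead to cycles. The evidence for this kind of statement consists of particular games on which learning fails [9]–[11]. It does not say whether a *given* game is safe, nor whether a third class of safe games remains to be found. Converse theorems are available in other settings, namely for diagonal stability of matrices [12], passivity [13] and multiplier tests for Lur'e systems [14]. They characterize the stability of one operating point, so they do not account for potential games, where the algorithm converges although some equilibria are unstable.

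Here we give a necessary and sufficient condition for nonlinear games, summarized in Table I. To our knowledge, it is the first one. We allow the game to be played on several markets, or time slots, linked only through the local costs, as in multi-market oligopoly [15].

| Game | Converges for all local costs and step factors | Attracting cycle for some local costs |
|---|---|---|
| Weighted monotone | ✓ | ✗ |
| Weighted potential | ✓ | ✗ |
| Neither, two-team zero-sum | ✗ | for suitable step factors |
| Any other game | ✗ | for any given step factors |

*Table I. Behavior of the SFB algorithm. The first two rows follow from known techniques. The last two are new.*

Our contributions are as follows.

- The SFB algorithm converges for all local costs if and only if the game is weighted monotone or weighted potential (Theorem 1).
- It converges to a prescribed equilibrium for all compatible local costs if and only if the game is weighted restricted monotone at that point (Theorem 2). This is a converse to [1].
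- Outside the two classes, failure is robust. It occurs from an open set of initial points, with one sample or with growing batches (Theorem 3).
- For Cournot games, the characterization reduces to an explicit threshold (Corollary 2).

### A. Notation and preliminaries

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The conjugate transpose of $v$ is $v^*$, the imaginary unit is $\mathrm i$, and $\mathbf 1$ is the vector of ones. Inequalities between vectors are entrywise. We write $\operatorname{prox}_g(v)=\operatorname{argmin}_u\{g(u)+\frac12\|u-v\|^2\}$. For $q\in\mathbb R^N$ and $F=\operatorname{col}(F_1,\dots,F_N)$, we set $q\cdot F=\operatorname{col}(q_1F_1,\dots,q_NF_N)$.

A mapping $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. It is restricted monotone at $x^\star$ if this holds for $y=x^\star$ and all $x$. The *leading* eigenvalues of a matrix are those with the smallest real part. Standing Assumptions are in force in all statements.

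## II. Stochastic Nash equilibrium problem

Each agent $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, chooses $x_i$ in a nonempty open convex set $X_i\subseteq\mathbb R^{n_i}$. Its expected cost on $X=\prod_iX_i$ is $f_i(x)=\mathbb E[f_i(x,\xi)]$. We call this the *base game*.

**Standing Assumption 1.** Each $f_i$ is convex and differentiable in $x_i$. The pseudogradient $F=\operatorname{col}(\nabla_{x_i}f_i)_{i\in\mathcal I}$ is continuously differentiable.

Let $A(x)$ be the Jacobian of $F$, with blocks $A_{ij}(x)$. The *interaction graph* has an arc $(i,j)$, $i\neq j$, when $A_{ij}$ is not identically zero.

**Standing Assumption 2.** The interaction graph is strongly connected.

When the base game is played on $m$ markets, agent $i$ chooses $\boldsymbol x_i=(x_i^{(1)},\dots,x_i^{(m)})$ and pays
$$
\mathbb J_i(\boldsymbol x)=\sum_{a=1}^m f_i(x^{(a)})+g_i(\boldsymbol x_i).\tag{1}
$$

**Standing Assumption 3.** Each local cost $g_i$ is lower semicontinuous and strongly convex. Its domain $\Omega_i\subset X_i^m$ is nonempty, compact and convex.

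The strong convexity modulus can be arbitrarily small. Its role is to remove the neutral rotations of merely monotone games.

Let $\mathbb F_i(\boldsymbol x)=\operatorname{col}(F_i(x^{(a)}))_{a=1}^m$ and $\Omega=\prod_i\Omega_i$. The stochastic Nash equilibria (SNE) of (1) form the set
$$
\mathcal S=\{\boldsymbol x\in\Omega:\ 0\in\mathbb F_i(\boldsymbol x)+\partial g_i(\boldsymbol x_i)\ \text{ for all } i\}.
$$
These are the fixed points of the continuous map $\boldsymbol x\mapsto\operatorname{col}(\operatorname{prox}_{g_i}(\boldsymbol x_i-\mathbb F_i(\boldsymbol x)))_i$ on $\Omega$. Hence $\mathcal S$ is nonempty and compact.

We call $q\in\mathbb R^N$ a *potential vector* if $q\cdot F$ is a gradient on $X$. Equivalently,
$$
q_iA_{ij}(x)=q_jA_{ji}(x)^\top\quad\text{for all } i,j,x.\tag{2}
$$
The base game is

- *weighted monotone* if $\lambda\cdot F$ is monotone for some $\lambda>0$;
- *weighted potential* if it has a potential vector $q>0$;
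- *two-team zero-sum* if it has a potential vector with entries of both signs.

In the last case, one team minimizes a function that the other team maximizes.

## III. Distributed stochastic forward–backward algorithm

We study the iteration of [1], with the local cost scaled by the step size. Agent $i$ uses the step $\tau_i\gamma_k$, where the factor $\tau_i>0$ is its own choice.

> **Algorithm 1** (SFB). Given $\boldsymbol x^0\in\Omega$, at iteration $k$ agent $i$ sets
> $$\boldsymbol x_i^{k+1}=\operatorname{prox}_{\tau_i\gamma_kg_i}\big[\boldsymbol x_i^k-\tau_i\gamma_k(\mathbb F_i(\boldsymbol x^k)+\epsilon_i^k)\big].$$

Here $\epsilon^k$ is the sampling error, and $\mathcal F^k$ denotes the history before it is drawn.

**Standing Assumption 4.** Almost surely, $\mathbb E[\epsilon^k|\mathcal F^k]=0$ and $\mathbb E[\|\epsilon^k\|^2|\mathcal F^k]\le\sigma_k^2$. The sequences $\gamma_k>0$ and $\sigma_k\geq0$ are deterministic, with
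$$
\sum_k\gamma_k=\infty,\qquad \Delta:=\sum_k\gamma_k^2\sigma_k^2<\infty .
$$

With bounded sample variance, this covers both approximation schemes in [1]: one sample with square-summable steps, and a constant step with batch sizes $S_k$ such that $\sum_k1/S_k<\infty$.

### A. Arbitrary local costs

We call the base game *universally convergent* if the following holds. For all $m$, all local costs and all $\tau>0$, there is $\bar\gamma>0$ such that every run of Algorithm 1 with $\gamma_k\le\bar\gamma$ for large $k$ satisfies $\operatorname{dist}(\boldsymbol x^k,\mathcal S)\to0$ a.s. Vanishing steps meet the bound automatically.

**Theorem 1.** *The base game is universally convergent if and only if it is weighted monotone or weighted potential.*

*Proof.* See Appendix B. ∎

**Remark 1.** Consider any hypothesis on the pseudogradient that passes from a game to its parallel copies and guarantees convergence for all local costs and step factors. By Theorem 1, every strongly connected game that satisfies it belongs to one of the two classical classes.

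**Remark 2.** For affine $F$, the criterion amounts to a linear matrix inequality in $\lambda$ and a linear feasibility problem in $q$.

### B. Restricted monotone pseudogradient

Restricted properties refer to a given solution. Let us therefore fix $x^\star\in X$ and call the local costs *compatible* if $\boldsymbol x^\star=(x^\star,\dots,x^\star)$ is an SNE of (1).

**Theorem 2.** *Suppose that the nonzero blocks of $A(x^\star)$ form a strongly connected graph. The following are equivalent.*

1. *For some $\lambda>0$, the mapping $\lambda\cdot F$ is restricted monotone at $x^\star$.*
2. *For all $m$, all compatible local costs and all $\tau>0$, every run of Algorithm 1 with eventually small enough steps converges a.s. to $\boldsymbol x^\star$.*

*Proof.* See Appendix C. ∎

## IV. Limit cycles in all other games

The main part of Theorem 1 is necessity, which we prove in a stronger form.

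**Theorem 3.** *Let the base game be neither weighted monotone nor weighted potential. Then there exist $m\le6N$, local costs, factors $\tau>0$, a closed curve $\Gamma\subset\Omega\setminus\mathcal S$, a neighborhood $U$ of $\Gamma$ in $\Omega$, and constants $\eta,c>0$ with the following property.*

*If $\boldsymbol x^0\in U$ and $\sup_k\gamma_k\le\eta$, then with probability at least $1-c\Delta$,*
$$
\operatorname{dist}(\boldsymbol x^k,\mathcal S)\ge\eta\quad\text{for all }k.
$$
*If also $\gamma_k\to0$, then $\operatorname{dist}(\boldsymbol x^k,\Gamma)\to0$ on the same event.*

*Unless the game is two-team zero-sum, $\tau$ can be prescribed arbitrarily.*

*Proof.* See Appendix D. ∎

For example, with one sample of bounded variance and $\gamma_k=1/(k+k_0)$, the iterates approach the cycle with probability $1-O(1/k_0)$. The local costs in the proof are simple: each $\Omega_i$ is a segment or a planar disc, on which $g_i$ is a quartic polynomial.

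The two hypotheses play different roles. The lack of monotonicity lets us tune the local costs until an equilibrium is marginally stable. If the critical eigenvalue is zero, its left and right eigenvectors single out a candidate vector $q$ of weights. If $q$ is not a potential vector, additional markets make the critical mode rotate. If it is one, it has mixed signs, and slowing down one agent produces the rotation.

**Corollary 1.** *If $N=2$, or if the game is not two-team zero-sum, Theorem 1 remains true when all agents use the same step size.*

*Proof.* The second case follows from Theorem 3 with $\tau=\mathbf 1$. If $N=2$ and a potential vector $q$ has mixed signs, take $\lambda_i=|q_i|$. By (2), the symmetric part of the Jacobian of $\lambda\cdot F$ is $\operatorname{diag}(\lambda_iA_{ii})\succeq0$, so the game is weighted monotone. ∎

**Remark 3.** In two-team games the step factors do matter, as in two-timescale descent–ascent [16]. Let $q\cdot\mathbb F=\nabla\Phi$, where $q_j<0$ and all other entries are positive. Suppose that $A$ is bounded and $A_{jj}\succeq\mu I$ with $\mu>0$. For smooth local costs, consider the mean dynamics $\dot{\boldsymbol x}_i=-\tau_i(\mathbb F_i+\nabla g_i)$. For $\rho>0$, the function $\Phi+\sum_iq_ig_i+\frac{\rho}{2\tau_j}\|\dot{\boldsymbol x}_j\|^2$ has derivative at most
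$$
-\sum_i\frac{q_i}{\tau_i}\|\dot{\boldsymbol x}_i\|^2-\rho\mu\|\dot{\boldsymbol x}_j\|^2+\rho\sup_x\|A(x)\|\,\|\dot{\boldsymbol x}_j\|\|\dot{\boldsymbol x}_{-j}\| .
$$
This is negative definite if $\rho\mu>|q_j|/\tau_j$ and the other factors are small. In that case there is no closed orbit.

## V. Examples

### A. Multi-market Cournot competition

Let $X_i=(0,\infty)$ and $f_i(x)=-x_iP(y)$, where $y=\sum_jx_j$. The expected inverse demand $P$ is $C^2$, with $P'<0$. Its curvature is $\varrho(y)=yP''(y)/P'(y)$, and
$$
A_{ij}(x)=-P'(y)\big(1+\delta_{ij}+\varrho(y)x_i/y\big).
$$
Standing Assumption 1 means that $\varrho\ge-2$, which we assume. Standing Assumption 2 holds automatically.

**Corollary 2.** *The Cournot game is universally convergent if and only if*
$$
\varrho(y)\le\frac{2(N+1)}{N-1}\quad\text{for all }y>0.\tag{3}
$$
*Otherwise, Theorem 3 applies with equal step sizes.*

*Proof.* The game is symmetric, so monotonicity weights can be averaged over permutations. It is thus weighted monotone only if it is monotone.

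With $\omega=\sum_iv_i$, monotonicity reads $\|v\|^2+\omega^2+\varrho\,\omega\langle x,v\rangle/y\ge0$. For fixed $y$ this expression is affine in $x$, so it suffices to test the vertex $x=(y,0,\dots,0)$. Minimizing over $v_2,\dots,v_N$ for given $v_1$ and $\omega$ leaves
$$
\frac N{N-1}(v_1^2+\omega^2)+\Big(\varrho-\frac2{N-1}\Big)v_1\omega\ge0 .
$$
Given $\varrho\ge-2$, this is (3).

If (3) fails at $y$, then $\varrho=\varrho(y)>0$. Letting $x$ tend to the $i$-th and $j$-th vertices in (2) gives $q_i(1+\varrho)=q_j$ and $q_j(1+\varrho)=q_i$. Hence the only potential vector is zero. The claims follow from Theorems 1 and 3. ∎

For $P(y)=P_0-y^\beta$ with $\beta>0$, the threshold is $\beta\le(3N+1)/(N-1)$. It equals $7$ for a duopoly and tends to $3$ as $N$ grows. Monotonicity computations of this kind are classical tools for proving uniqueness [17]. Corollary 2 shows that the monotonicity threshold is also the exact threshold for convergence.

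### B. Influence of the number of markets

Let $F_1=x_1-2x_2$ and $F_2=x_2-x_1-x_1^3/3$, a game with strategic complements. On one market with smooth local costs, the mean dynamics is planar and has negative divergence, so it has no closed orbit.

However, $v=(4,3)$ gives $v_i(A(0)v)_i<0$ for both agents, so the game is not weighted monotone. Moreover, (2) reads $2q_1=(1+x_1^2)q_2$, which forces $q=0$. By Theorem 3, the same game has an attracting cycle on at most twelve markets, with equal step sizes. Several markets are therefore essential to the construction.

## VI. Conclusion

When local costs are unknown and may couple several markets, the SFB algorithm is guaranteed to converge exactly in weighted monotone and weighted potential games. Every other strongly connected game admits an attracting cycle. Two questions remain open: the characterization on a single market, and the exact set of safe step factors in two-team zero-sum games.

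## Appendix A. Auxiliary results

We use three classical results.

**Lemma 1** (Robbins–Siegmund [18]). *Let $\alpha_k,\theta_k\ge0$ be adapted, and let $\chi_k\geq0$ be summable constants. If $\mathbb E[\alpha_{k+1}|\mathcal F^k]+\theta_k\le\alpha_k+\chi_k$, then a.s. $\alpha_k$ converges and $\sum_k\theta_k<\infty$.*

**Lemma 2** (Andronov–Hopf [19, Chs. 3 and 5]). *Let the leading eigenvalues of a real matrix $M$ be a simple pair $\pm\mathrm i\omega\neq0$. Let $Mr=\mathrm i\omega r$, $l^*M=\mathrm i\omega l^*$ and $l^*r=1$. Let $C$ be a homogeneous cubic map such that the coefficient of $\zeta^2\bar\zeta$ in $l^*C(\zeta r+\bar\zeta\bar r)$ has positive real part. Then, for small $\kappa>0$, the system $\dot z=-(M-\kappa I)z-C(z)$ has a hyperbolic attracting periodic orbit within distance $O(\sqrt\kappa)$ of the origin.*

**Lemma 3** ([20, Ch. 16], [21]). *A hyperbolic attracting periodic orbit $\Gamma$ of a $C^1$ field $H$ persists under $C^1$-small perturbations. On its basin of attraction there is a smooth $V\ge0$, with compact sublevel sets, such that $V^{-1}(0)=\Gamma$ and $\langle\nabla V,H\rangle<0$ off $\Gamma$.*

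We also need a genericity statement.

**Lemma 4.** *Let $B\in\mathbb R^{N\times N}$ be irreducible. For almost every real diagonal $D$:*

*(a) the eigenvalues of $B+D$ are simple, and two distinct ones have the same real part only if they are conjugate;*

*(b) no real left or right eigenvector of $B+D$ has a zero entry.*

*Proof.* (a) Let $\nu_1,\dots,\nu_N$ be the eigenvalues. Multiply the numbers $\nu_i+\nu_j-\nu_{i'}-\nu_{j'}$ over all ordered pairs of distinct multisets $\{i,j\}\ne\{i',j'\}$. The product is symmetric in the eigenvalues, so it is a polynomial in $D$. It is nonzero at $D=t\operatorname{diag}(3,3^2,\dots,3^N)$ for large $t$, hence almost everywhere. Where it is nonzero, the eigenvalues are simple, and $\nu+\bar\nu=\nu'+\bar\nu'$ forces $\nu'\in\{\nu,\bar\nu\}$.

(b) Let $(B+D)r=\nu r$, where $r$ is a real unit vector with support $T\ne\mathcal I$. By irreducibility, some row $(B_{ij})_{j\in T}$ with $i\notin T$ is nonzero, and this row annihilates $r_T$. Thus $|T|\ge2$, and $r_T$ lies on a fixed sphere of dimension $|T|-2$. For $j\in T$ we have $D_{jj}=\nu-(Br)_j/r_j$. So $(D_{jj})_{j\in T}$ lies in a smooth image of a manifold of dimension $|T|-1$, which is a null set. There are finitely many sets $T$, and the same argument applies to $B^\top$. ∎

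## Appendix B. Proof of Theorem 1

Necessity follows from Theorem 3, with $\gamma_k=1/(k+k_0)$, bounded variance and $k_0$ large. We prove sufficiency.

Let $\lambda>0$ be the weights. In the variables $\sqrt{\lambda_i/\tau_i}\,\boldsymbol x_i$, Algorithm 1 has unit step factors, local costs $\lambda_ig_i$ and pseudogradient $\operatorname{col}(\sqrt{\lambda_i\tau_i}\,\mathbb F_i)$. This mapping is monotone in the first case and a gradient in the second. We may therefore assume $\lambda=\tau=\mathbf 1$. Let $g=\sum_ig_i$ be $\mu$-strongly convex, and let $\ell>0$ be a Lipschitz constant of $\mathbb F$ on $\Omega$. We discard the finitely many iterations that precede the step bound.

**Monotone case.** Let $\boldsymbol x^\star\in\mathcal S$ and $\bar\gamma=\min\{\mu/\ell^2,1/\mu\}$. The map $\operatorname{prox}_{\gamma g}$ is $(1+\gamma\mu)^{-1}$-Lipschitz, and $\boldsymbol x^\star$ is fixed by the exact iteration. Hence
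$$
\begin{aligned}
\mathbb E[\|\boldsymbol x^{k+1}-\boldsymbol x^\star\|^2|\mathcal F^k]&\le\frac{1+\gamma_k^2\ell^2}{(1+\gamma_k\mu)^2}\|\boldsymbol x^k-\boldsymbol x^\star\|^2+\gamma_k^2\sigma_k^2\\
&\le\Big(1-\frac{\gamma_k\mu}2\Big)\|\boldsymbol x^k-\boldsymbol x^\star\|^2+\gamma_k^2\sigma_k^2 .
\end{aligned}\tag{4}
$$
Lemma 1 and $\sum_k\gamma_k=\infty$ give $\boldsymbol x^k\to\boldsymbol x^\star$ a.s.

**Potential case.** Let $\mathbb F=\nabla\Phi$ and $\bar\gamma=1/(2\ell)$. Following [7], we use the envelope
$$
e(\boldsymbol x)=\min_{\boldsymbol y}\{\Phi(\boldsymbol y)+g(\boldsymbol y)+\ell\|\boldsymbol y-\boldsymbol x\|^2\}.
$$
The problem is strongly convex, so its minimizer $\hat{\boldsymbol x}$ depends continuously on $\boldsymbol x$. The function $R(\boldsymbol x)=\|\boldsymbol x-\hat{\boldsymbol x}\|^2$ vanishes exactly on $\mathcal S$. Optimality gives
$$
\hat{\boldsymbol x}=\operatorname{prox}_{\gamma g}\big(\hat{\boldsymbol x}-\gamma\mathbb F(\hat{\boldsymbol x})+2\gamma\ell(\boldsymbol x-\hat{\boldsymbol x})\big).
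$$
By nonexpansiveness, $\mathbb E[\|\boldsymbol x^{k+1}-\hat{\boldsymbol x}^k\|^2|\mathcal F^k]\le(1-\gamma_k\ell)^2R(\boldsymbol x^k)+\gamma_k^2\sigma_k^2$. Testing the minimum in $e(\boldsymbol x^{k+1})$ with $\hat{\boldsymbol x}^k$ yields
$$
\mathbb E[e(\boldsymbol x^{k+1})|\mathcal F^k]\le e(\boldsymbol x^k)-\gamma_k\ell^2R(\boldsymbol x^k)+\ell\gamma_k^2\sigma_k^2 .
$$
Since $e$ is bounded below, Lemma 1 gives $\sum_k\gamma_kR(\boldsymbol x^k)<\infty$ a.s.

The series $\sum_k\gamma_k\epsilon^k$, $\sum_k\gamma_k\langle\epsilon^k,\boldsymbol x^k\rangle$ and $\sum_k\gamma_k^2\|\epsilon^k\|^2$ also converge a.s., because $\Delta<\infty$ and $\Omega$ is bounded. Fix a sample path on which all four series converge. For every $\boldsymbol p\in\mathcal S$,
$$
\|\boldsymbol x^{k+1}-\boldsymbol p\|^2\le(1+3\ell\gamma_k)\|\boldsymbol x^k-\boldsymbol p\|^2-2\gamma_k\langle\epsilon^k,\boldsymbol x^k-\boldsymbol p\rangle+2\gamma_k^2\|\epsilon^k\|^2.
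$$
Summing and applying Gronwall's inequality, we find $o_j\to0$ such that
$$
\|\boldsymbol x^k-\boldsymbol p\|^2\le\big(\|\boldsymbol x^j-\boldsymbol p\|^2+o_j\big)\exp\Big(3\ell\sum_{t=j}^{k-1}\gamma_t\Big)\quad\text{for all }k\ge j.\tag{5}
$$

Let $\boldsymbol x^{k_n}$ be a convergent subsequence. Take the shortest window of indices ending at $k_n$ whose steps sum to at least $1$. This sum is at most $1+\bar\gamma$, and the start of the window tends to infinity. Let $j_n$ minimize $R(\boldsymbol x^j)$ over the window. Then $R(\boldsymbol x^{j_n})\to0$, so along a further subsequence $\boldsymbol x^{j_n}\to\boldsymbol p\in\mathcal S$. By (5), $\boldsymbol x^{k_n}\to\boldsymbol p$ too. All cluster points thus lie in $\mathcal S$, and compactness of $\Omega$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

Inequality (4) uses monotonicity only with respect to $\boldsymbol x^\star$. Hence 1) implies 2).

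Suppose that 1) fails. Set $b(x)=(\langle F_i(x)-F_i(x^\star),x_i-x_i^\star\rangle)_{i\in\mathcal I}$. We claim that the convex cone generated by these vectors meets the open negative orthant.

If not, separation gives a nonzero $\lambda\ge0$ with $\langle\lambda,b(x)\rangle\ge0$ on $X$. Expanding at $x^\star$,
$$
\sum_i\lambda_i\langle v_i,(A(x^\star)v)_i\rangle\ge0\quad\text{for all }v.\tag{6}
$$
Let $\lambda_i>0=\lambda_j$. Taking $v$ supported on the blocks $i,j$ and scaling $v_j$ by an arbitrary real number, we get $A_{ij}(x^\star)=0$. Strong connectivity then forces $\lambda>0$, so 1) holds, a contradiction.

We can take the coefficients of the negative combination rational, and then integer. Repeating markets accordingly, we obtain $m$ and a profile $\boldsymbol y$ such that
$$
\beta_i:=-\langle\mathbb F_i(\boldsymbol y)-\mathbb F_i(\boldsymbol x^\star),\boldsymbol y_i-\boldsymbol x_i^\star\rangle>0\quad\text{for all }i.
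$$
Let $\Omega_i$ be the segment from $\boldsymbol x_i^\star$ to $\boldsymbol y_i$. For $t\in[0,1]$, set
$$
g_i\big(\boldsymbol x_i^\star+t(\boldsymbol y_i-\boldsymbol x_i^\star)\big)=-t\langle\mathbb F_i(\boldsymbol x^\star),\boldsymbol y_i-\boldsymbol x_i^\star\rangle+\beta_it^2/4 .
$$
The derivative of $\mathbb J_i$ in the agent's own parameter $t$ is $0$ at $\boldsymbol x^\star$ and $-\beta_i/2$ at $\boldsymbol y$. Both profiles are therefore SNE. The exact iteration started at $\boldsymbol y$ stays there, so 2) fails. ∎

## Appendix D. Proof of Theorem 3

We confine each agent to a small ball of dimension $s\in\{1,2\}$. A *design* consists of points $p^{(1)},\dots,p^{(m)}\in X$ and matrices $E_i^{(a)}\in\mathbb R^{n_i\times s}$ such that
$$
\sum_aE_i^{(a)\top}E_i^{(a)}=w_iI_s,\qquad w_i>0 .
$$
It defines a matrix $B$ with blocks $B_{ij}=\sum_aE_i^{(a)\top}A_{ij}(p^{(a)})E_j^{(a)}$. We call
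$$
M=\operatorname{diag}\Big(\frac{\tau_i}{w_i}I_s\Big)B+\operatorname{diag}(d_iI_s),\qquad d_i>0,\tag{7}
$$
a *realizable* matrix for $\tau$. Realizability is preserved by small changes of the $d_i$ and by adding a positive multiple of the identity.

Steps 1–4 produce a realizable $M$ with the following property.

> **(H)** The leading eigenvalues of $M$ are a simple pair $\pm\mathrm i\omega\ne0$. If $s=2$, the blocks of the corresponding eigenvector satisfy $r_i^\top r_i=0$.

Steps 5–7 turn this matrix into a trap for Algorithm 1.

### Step 1: a direction that is unstable for every agent

This step adapts the duality argument for diagonal stability in [12]. Raising the dimension to make such a duality exact is also the idea of [14].

Let $b(x,v)=(\langle v_i,(A(x)v)_i\rangle)_{i\in\mathcal I}$. Suppose that the convex cone generated by these vectors misses the open negative orthant. Then some nonzero $\lambda\ge0$ satisfies (6) at every point of $X$. As in Appendix C, $\lambda_i>0=\lambda_j$ implies $A_{ij}\equiv0$, so $\lambda>0$ by Standing Assumption 2. Then $\lambda\cdot F$ is monotone, which is excluded.

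By Carathéodory's theorem for cones and homogeneity in $v$, there are at most $N$ pairs $(p^{(a)},v^{(a)})$ with $\sum_ab(p^{(a)},v^{(a)})<0$. Take $s=1$ and $E_i^{(a)}=v_i^{(a)}$. Then $B\mathbf 1<0$, and in particular every $w_i$ is positive.

Next we make $B$ irreducible. The interaction graph has a strongly connected spanning subgraph with at most $2N-2$ arcs, namely the union of an in-tree and an out-tree with a common root. For each of its arcs $e=(i,j)$, choose $(p,v)$ with $v_i^\top A_{ij}(p)v_j\ne0$ and add the market $(p,\sqrt{t_e}\,v)$. For each such arc, $B_{ij}$ is a nonconstant affine function of $(t_e)_e$. Hence all these entries are nonzero for almost all small positive $(t_e)_e$.

We now have a design with $m\le3N-2$, $B$ irreducible and $B\mathbf 1<0$.

### Step 2: a marginally stable matrix

Fix any $\tau>0$. For small $\kappa>0$, the numbers $d_i=-(\tau_i/w_i)(B\mathbf 1)_i-\kappa$ are positive, and (7) satisfies $M\mathbf 1=-\kappa\mathbf 1$. Perturb the $d_i$ slightly so that the conclusions of Lemma 4 hold. The leading real part is still negative, so we can add a positive multiple of the identity to make it zero.

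If the leading eigenvalues are now nonreal, (H) holds. Otherwise, $0$ is a simple eigenvalue and all others have positive real part. Let $r$ and $l$ be real right and left null vectors with $l^\top r=1$. They have no zero entries, so we can define
$$
q_i=\frac{\tau_il_i}{w_ir_i}\neq0 .
$$

### Step 3: the case where $q$ is not a potential vector

At some $p\in X$, the Jacobian of $q\cdot F$ is not symmetric. Hence there is a complex vector $v$ with
$$
\operatorname{Im}\sum_{i,j}q_i\,v_i^*A_{ij}(p)v_j\ne0 .\tag{8}
$$

We pass to $s=2$ and identify $\mathbb R^2$ with $\mathbb C$. A point $p'$ and a complex vector $u$ define two markets at $p'$, whose matrices $E_i$ are the real-linear maps
$$
z_i\mapsto\operatorname{Re}(u_iz_i),\qquad z_i\mapsto\operatorname{Im}(u_iz_i).
$$
Together they contribute $\|u_i\|^2$ to $w_i$. Their contribution to $B_{ij}$ is multiplication by the complex number $u_i^*A_{ij}(p')u_j$.

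Apply this construction to each real pair of Step 1, and to the new pair $(p,\sqrt t\,u)$ with $u_i=v_i/r_i$. This uses at most $6N-2$ markets. With the same $d_i$, the realizable matrix is the real form of the complex $N\times N$ matrix
$$
M(t)_{ij}=\frac{\tau_i}{w_i+t\|u_i\|^2}\big(B_{ij}+t\,u_i^*A_{ij}(p)u_j\big)+d_i\delta_{ij},\qquad M(0)=M .
$$
The simple eigenvalue $0$ continues to an eigenvalue $\nu(t)$ with $\nu'(0)=l^\top M'(0)r$. The derivative of the denominator contributes only real terms. Therefore, by (8),
$$
\operatorname{Im}\nu'(0)=\operatorname{Im}\sum_{i,j}\frac{\tau_il_i}{w_i}\,u_i^*A_{ij}(p)u_j\,r_j=\operatorname{Im}\sum_{i,j}q_i\,v_i^*A_{ij}(p)v_j\ne0 .
$$
For small $t>0$, the eigenvalue $\nu(t)$ is nonreal, simple and the only leading one. Subtracting the small number $\operatorname{Re}\nu(t)$ from all $d_i$ keeps them positive.

The spectrum of the real form consists of the eigenvalues of the complex matrix and their conjugates. The blocks of its eigenvector for $\mathrm i\operatorname{Im}\nu(t)$ are multiples of $(1,-\mathrm i)^\top$. So (H) holds, with the original $\tau$.

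### Step 4: the case where $q$ is a potential vector

Since the game is not weighted potential, $q$ has entries of both signs. The game is thus two-team zero-sum. This is the only case in which we change $\tau$.

Pick $j$ with $q_j<0$, that is, $l_jr_j<0$. We have $\operatorname{adj}(M)=\pi\,rl^\top$, where $\pi>0$ is the product of the nonzero eigenvalues. Writing $M_{-j}$ for $M$ without row and column $j$,
$$
\det M_{-j}=\pi\,l_jr_j<0 .
$$
We now use the classical fact that a negative principal minor rules out D-stability [22]. For small $\kappa>0$, the matrix $M+\kappa I$ still has this minor negative, and its spectrum lies in the open right half-plane. Let $M_\theta$ be $M+\kappa I$ with row $j$ multiplied by $\theta$. For $\theta\in(0,1]$, this matrix is invertible, and it is realizable with $\tau_j$ replaced by $\theta\tau_j$.

The spectrum of $M_0$ contains that of $(M+\kappa I)_{-j}$, hence a negative number. By continuity, the leading real part of $M_\theta$ is zero for some $\theta\in(0,1)$. There the leading eigenvalues are nonreal, by invertibility. After a small diagonal perturbation they are still nonreal and, by Lemma 4(a), form one simple pair. Subtracting their small real part gives (H).

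### Step 5: a cycle for a cubic model

Let $M$ satisfy (H), and let $r,l$ now be the eigenvectors in Lemma 2. Put $C(z)=\operatorname{col}(c_i\|z_i\|^2z_i)$. At $z=\zeta r+\bar\zeta\bar r$, the coefficient of $\zeta^2\bar\zeta$ in $\|z_i\|^2z_i$ is
$$
2\|r_i\|^2r_i+(r_i^\top r_i)\bar r_i .
$$
It equals $3\|r_i\|^2r_i$ if $s=1$, and $2\|r_i\|^2r_i$ if $s=2$. We can thus choose $c_i>0$ so that the coefficient in $C$ is $r$. The coefficient in $l^*C$ is then $1$.

Let $Z=\{z:\|z_i\|\le1\text{ for all }i\}$. By Lemma 2, for some small $\kappa\in(0,\min_id_i)$, the field
$$
H^0(z)=-(M-\kappa I)z-C(z)
$$
has a hyperbolic attracting periodic orbit in the interior of $Z$.

### Step 6: the local costs

Stack the data of the design as $\boldsymbol p_i=\operatorname{col}(p_i^{(a)})_a$ and $E_i=\operatorname{col}(E_i^{(a)})_a$, and let $E=\operatorname{diag}(E_i)$. For small $\delta>0$, define
$$
\begin{aligned}
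\Omega_i&=\{\boldsymbol p_i+\delta E_iz_i:\|z_i\|\le1\}\subset X_i^m,\\
h_i(z_i)&=\tfrac12(d_i-\kappa)\|z_i\|^2+\tfrac14c_i\|z_i\|^4,\\
g_i(\boldsymbol p_i+\delta E_iz_i)&=-\delta\langle\mathbb F_i(\boldsymbol p),E_iz_i\rangle+\frac{\delta^2w_i}{\tau_i}h_i(z_i).
\end{aligned}
$$
These costs satisfy Standing Assumption 3.

Multiply the proximal problem of agent $i$ by $1/(\delta^2w_i)$ and use $E_i^\top E_i=w_iI_s$. In the coordinates $z$, Algorithm 1 becomes
$$
z^{k+1}=\operatorname*{argmin}_{z\in Z}\Big\{\gamma_kh(z)+\tfrac12\big\|z-z^k+\gamma_k(G(z^k)+\tilde\epsilon^k)\big\|^2\Big\},\tag{9}
$$
where $h=\sum_ih_i$ and
$$
G_i(z)=\frac{\tau_i}{\delta w_i}E_i^\top\big(\mathbb F_i(\boldsymbol p+\delta Ez)-\mathbb F_i(\boldsymbol p)\big),\qquad\tilde\epsilon_i^k=\frac{\tau_i}{\delta w_i}E_i^\top\epsilon_i^k .
$$
Since $A$ is continuous, $G$ tends to $z\mapsto\operatorname{diag}(\frac{\tau_i}{w_i}I_s)Bz$ in $C^1(Z)$ as $\delta\to0$. Hence $H:=-G-\nabla h$ tends to $H^0$ in $C^1(Z)$.

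By Lemma 3, we can fix $\delta$ so that $H$, as a field on $\operatorname{int}Z$, has a hyperbolic attracting periodic orbit $\Gamma$. Let $\mathcal B\subseteq\operatorname{int}Z$ be its basin and $V$ its Lyapunov function. The SNE in $\operatorname{int}Z$ are the zeros of $H$, so $\mathcal B$ contains none.

### Step 7: trapping the iterates

We use a pathwise form of the attractor argument of stochastic approximation [23]. Let $U=\{V<1\}$ and $K=\{V\le2\}$. Let $K'\subset\mathcal B$ be a compact neighborhood of $K$. It has positive distance from the set of SNE.

The martingale $\sum_k\gamma_k\tilde\epsilon^k$ has second moments $O(\Delta)$. Its tails $u^k=\sum_{t\ge k}\gamma_t\tilde\epsilon^t$ therefore exist and tend to zero a.s. By Doob's inequality, for each $\eta>0$ there is $c$ such that
$$
\mathbb P\big(\sup\nolimits_k\|u^k\|\le\eta\big)\ge1-c\Delta .
$$
We work on this event, with $\sup_k\gamma_k\le\eta$. Put
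$$
y^k=z^k-u^k,\qquad\beta_k=\gamma_k+\|u^k\|+\|u^{k+1}\|\le3\eta .
$$
The constants $C_1,C_2,C_3$ below depend only on the problem constructed in Step 6.

Suppose that $y^k\in K$. For small $\eta$, the point $z^k$ lies in $K'$. It is the image of $z^k+\gamma_k\nabla h(z^k)$ under the proximal map in (9). Nonexpansiveness gives
$$
\|z^{k+1}-z^k\|\le\gamma_k\|H(z^k)\|+\|u^k-u^{k+1}\|\le C_1\beta_k .
$$
For small $\eta$, it follows that $z^{k+1}$ and $y^{k+1}$ lie in a ball around $y^k$ contained in $K'$. In particular, the constraint in (9) is inactive, and
$$
y^{k+1}=y^k-\gamma_k\big(G(z^k)+\nabla h(z^{k+1})\big)=y^k+\gamma_k\big(H(y^k)+b^k\big),\qquad\|b^k\|\le C_2\beta_k .
$$
Taylor's formula yields
$$
V(y^{k+1})\le V(y^k)+\gamma_k\big(\langle\nabla V,H\rangle(y^k)+C_3\beta_k\big).\tag{10}
$$

For $\alpha\in(0,1]$, let $\chi(\alpha)>0$ be the minimum of $-\langle\nabla V,H\rangle$ on $\{\alpha\le V\le2\}$. Decrease $\eta$ so that $3C_3\eta\le\chi(1)$ and $3C_3\eta^2\le1$, and so that $z^0\in U$ implies $y^0\in K$. By (10), $V$ does not increase when $1\le V(y^k)\le2$, and it increases by at most $1$ when $V(y^k)\le1$. By induction, $y^k\in K$ and $z^k\in K'$ for all $k$. Decreasing $\eta$ once more gives $\operatorname{dist}(\boldsymbol x^k,\mathcal S)\ge\eta$ for all $k$.

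Finally, let $\gamma_k\to0$, so that $\beta_k\to0$, and fix $\alpha\in(0,1]$. For large $k$, (10) shows that $V$ decreases by at least $\gamma_k\chi(\alpha)/2$ when $V(y^k)\ge\alpha$, and increases by at most $\alpha$ otherwise. Since $\sum_k\gamma_k=\infty$, we get $\limsup_kV(y^k)\le2\alpha$. As $\alpha$ is arbitrary and $u^k\to0$, the iterates approach $\Gamma$. Mapping $\Gamma$ and $U$ back by $z\mapsto\boldsymbol p+\delta Ez$ completes the proof. ∎
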